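# COUNTING CROSSED FACETS: A SHORT PROOF OF ASYMPTOTIC NORMALITY OF THE SIMPLICIAL MEDIAN FOR SMOOTH, ANGULARLY SYMMETRIC LAWS

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the theorem of Arcones, Chen and Giné that Liu's empirical simplicial median in $\mathbb R^d$, defined by open simplices, is asymptotically normal. The law is assumed angularly symmetric, with a $C^2$ density that is positive at the center and whose derivatives have integrable bounds. The two other hypotheses of the original theorem are shown to be unnecessary. The change of depth along a segment is a signed count of crossed facets, and this reduces the problem to a standard maximal inequality for sums of independent variables. Neither the theory of degenerate $U$-processes nor bracketing is used.

*AMS subject classifications.* Primary 62F12; secondary 62E20, 60D05.

*Key words and phrases.* Simplicial median, $M$-estimators, $U$-processes, product kernels.

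**1. Introduction.** For independent observations $X_1,X_2,\dots$ from a law $P$ on $\mathbb R^d$, the *simplicial depth* of Liu (1990) and its empirical version are

$$D(\theta)=\Pr\{\theta\in S(X_1,\dots,X_{d+1})\},\qquad D_n(\theta)=\binom n{d+1}^{-1}\sum_{i_1<\dots<i_{d+1}\le n}I\big(\theta\in S(X_{i_1},\dots,X_{i_{d+1}})\big),$$

where $S(\cdot)$ denotes the interior of the convex hull. An *empirical simplicial median* is a random variable $\theta_n$ that almost surely maximizes $D_n$ over $\mathbb R^d$. Arcones, Chen and Giné (1994), cited below as ACG, showed in their Theorem 3.1 that

$$n^{1/2}\theta_n\to_d N(0,\Gamma),\tag{1.1}$$

with an explicit $\Gamma$, when $P$ is angularly symmetric about zero and satisfies certain smoothness and nondegeneracy conditions. Our purpose is to give a simpler proof of this theorem, in every dimension. We do not treat the results of ACG on closed simplices or on Oja's medians.

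The proof in ACG takes consistency from Arcones and Giné (1993). It controls the nonlinear terms in Hoeffding's decomposition by the limit theorem for degenerate $U$-processes from the same article. For the linear term it combines the central limit theorem for Vapnik–Červonenkis (VC) classes with that of Ossiander (1987), for which brackets have to be constructed. See de la Peña and Giné (1999), Section 5.5, for an account of the $U$-process approach to multivariate medians. See also Sherman (1994) for maximal inequalities for degenerate $U$-processes, and Bouzebda and Soukarieh (2024), who apply uniform limit theorems for generalized $U$-empirical measures to the simplicial median.

Our argument rests on one observation. A point moving from $0$ to $\theta$ enters or leaves a simplex when it crosses a facet. Whether a facet is crossed does not depend on the opposite vertex, and whether the crossing is an entry or an exit does not depend on $\theta$. So $D_n(\theta)-D_n(0)$ is a $U$-statistic with a kernel of the form

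$$1_{B_\theta}(y)\,\sigma(y,x),\tag{1.2}$$

where $y$ is the facet and $x$ is the opposite vertex. If facets and vertices are drawn from separate parts of the sample, averaging over the vertices produces a small weight *that is free of $\theta$*. What remains is an ordinary weighted empirical process.

Counting entries and exits is not new. It underlies Liu's (1990) proof that $D$ decreases along rays, as well as the work of Welzl (2001) and Wagner and Welzl (2001). Averaging over permutations of the sample is due to Hoeffding (1963). Our contribution is to combine the two so as to bound the whole nonlinear part of $D_n(\theta)-D_n(0)$ at once. The shift of variables in (3.9) and the use of cones come from ACG, but we estimate one cone at a time, which removes the brackets and the hypothesis they required. The arg max argument is a standard one, following Pollard (1985), Kim and Pollard (1990) and Sherman (1994).

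In Section 2 we prove the bound for kernels of the form (1.2) and an arg max theorem. In Section 3 we deduce (1.1), under the symmetry and smoothness conditions (P1) and (P2) stated there.

We write $\mu g=\int g\,d\mu$, $Q=P^d$ and $\nu_n=P_n-P$, where $P_n$ is the empirical measure. For a kernel $h$ of $d+1$ variables, not necessarily symmetric, $U_nh$ is the average of $h(X_{i_1},\dots,X_{i_{d+1}})$ over all ordered tuples of distinct indices up to $n$. The letter $K$ denotes constants, independent of $n$, $\theta$ and $\delta$, which may change between occurrences.

We need two textbook facts about VC classes. First, sets defined by a bounded number of polynomial inequalities of bounded degree form a VC class [Dudley (1984), 9.2.1 and 9.2.3]. Second, let $\mu_N$ be the empirical measure of $N$ independent observations from a law $\mu$, let $\mathcal C$ be a countable VC class of measurable sets, and let $\psi\in L_2(\mu)$. Then

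$$E\sup_{C\in\mathcal C}\big|(\mu_N-\mu)(\psi1_C)\big|\le KN^{-1/2}(\mu\psi^2)^{1/2},\tag{1.3}$$

where $K$ depends only on the VC index of $\mathcal C$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996) with envelope $|\psi|$. The entropy bound it requires is their Theorem 2.6.4, applied to measures reweighted by $\psi^2$.

**2. Product kernels and the arg max.** For a bounded kernel $h$ of $d+1$ variables put

$$\hat h(x)=\sum_{j=1}^{d+1}E\big[h(X_1,\dots,X_{d+1})\mid X_j=x\big].$$

Thus $\nu_n\hat h$ is the linear part of $U_nh-P^{d+1}h$. The following lemma replaces $U$-process theory in our proof.

LEMMA 2.1. *Let $\mathcal B$ be a countable VC class of measurable subsets of a measurable set $F\subset(\mathbb R^d)^d$. Let $\sigma:(\mathbb R^d)^d\times\mathbb R^d\to[-1,1]$ be measurable, and suppose that $b(y):=P\sigma(y,\cdot)$ satisfies $|b|\le\beta$ on $F$. Set $h_B(y,x)=1_B(y)\sigma(y,x)$. Then, for $n\ge d+1$,*

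$$E\sup_{B\in\mathcal B}\big|U_nh_B-P^{d+1}h_B-\nu_n\hat h_B\big|\le Kn^{-1/2}\big(\beta+n^{-1/2}\big)Q(F)^{1/2},\tag{2.1}$$

*where $K$ depends only on $d$ and the VC index of $\mathcal B$.*

PROOF. Write $\hat h_B=k_B+\sum_{j=1}^d l_{B,j}$, where $k_B(x)=Qh_B(\cdot,x)$ and $l_{B,j}(x)=E[(1_Bb)(Y)\mid Y_j=x]$, with $Y$ of law $Q$.

Let $N=\lfloor n/(d+1)\rfloor$. Cut the first $dN$ observations into $N$ blocks of length $d$, and let $Q_N$ be the empirical measure of these blocks. Let $P'_N$ be the empirical measure of the next $N$ observations, and put $b_N(y)=P'_N\sigma(y,\cdot)$. Averaging over the $n!$ permutations of the sample turns $(Q_N\times P_N')h_B$ into $U_nh_B$, and $(Q\times P'_N)h_B$ into $P_nk_B=P^{d+1}h_B+\nu_nk_B$. Hence $U_nh_B-P^{d+1}h_B-\nu_nk_B$ is the permutation average of

$$\big((Q_N-Q)\times P'_N\big)h_B=(Q_N-Q)(1_Bb_N).$$

The weight $b_N$ is independent of $Q_N$, does not involve $B$, and satisfies $Eb_N(y)^2\le\beta^2+1/N$ on $F$. Apply (1.3) conditionally on $P'_N$, with $\psi=1_Fb_N$. Since the permuted samples all have the same law, we obtain

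$$E\sup_B\big|U_nh_B-P^{d+1}h_B-\nu_nk_B\big|\le KN^{-1/2}E\big[Q(1_Fb_N^2)\big]^{1/2}\le KN^{-1/2}\big(\beta^2+N^{-1}\big)^{1/2}Q(F)^{1/2}.$$

To handle $l_{B,j}$, make each $X_i$ the $j$th entry of a $d$-tuple whose other entries are new independent observations. If $\tilde Q_n$ is the empirical measure of these $n$ tuples, then

$$\nu_nl_{B,j}=E\big[(\tilde Q_n-Q)(1_Bb)\mid X_1,\dots,X_n\big].$$

Jensen's inequality and (1.3), with $\psi=1_Fb$, give $E\sup_B|\nu_nl_{B,j}|\le Kn^{-1/2}\beta Q(F)^{1/2}$. Adding the bounds proves (2.1), because $N\ge n/(2d+2)$. □

From now on $T$ is the set of points of $\mathbb R^d$ with rational coordinates, and suprema of random processes are taken over $T$.

THEOREM 2.2. *Let $A$ be a symmetric positive definite matrix and let $W_n=O_P(n^{-1/2})$ be random vectors. Suppose that*

$$M_n(\theta)=\theta\cdot W_n-\tfrac12\theta\cdot A\theta+o(|\theta|^2)+R_n(\theta),\qquad\theta\in T,$$

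*where the term $o(|\theta|^2)$, as $\theta\to0$, is nonrandom and independent of $n$. Suppose also that, for all $n\ge d+1$ and all small $\delta>0$,*

$$E\sup_{|\theta|\le\delta}|R_n(\theta)|\le\varepsilon(\delta)\big(\delta n^{-1/2}+n^{-1}\big),\qquad\text{where }\varepsilon(\delta)\downarrow0\text{ as }\delta\downarrow0.\tag{2.2}$$

*If $\theta_n\in T$ tends to zero in probability and $M_n(\theta_n)\ge\sup M_n-o_P(n^{-1})$, then $\theta_n=A^{-1}W_n+o_P(n^{-1/2})$.*

PROOF. Let $r_j=2^jn^{-1/2}$. Divide $\{|\theta|\le\delta\}$ into the pieces where $|\theta|\le r_0$ and where $r_{j-1}<|\theta|\le r_j$, $j\ge1$. On piece $j\ge0$ we have $|\theta|^2+n^{-1}\ge r_j^2/4$, while the expected supremum of $|R_n|$ is at most $2\varepsilon(\delta)r_jn^{-1/2}$. Therefore

$$E\sup_{|\theta|\le\delta}\frac{|R_n(\theta)|}{|\theta|^2+n^{-1}}\le\sum_{j\ge0}8\varepsilon(\delta)2^{-j}=16\varepsilon(\delta).$$

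Put $\xi_n=A^{-1}W_n$ and complete the square. For any random $\tau_n\in T$ tending to zero in probability, we get

$$M_n(\tau_n)=\tfrac12\xi_n\cdot A\xi_n-\tfrac12(\tau_n-\xi_n)\cdot A(\tau_n-\xi_n)+o_P\big(|\tau_n|^2+n^{-1}\big).\tag{2.3}$$

Use (2.3) at $\theta_n$ and at a point of $T$ within $1/n$ of $\xi_n$. Since $\theta_n$ is a near maximizer and $\xi_n=O_P(n^{-1/2})$,

$$(\theta_n-\xi_n)\cdot A(\theta_n-\xi_n)\le o_P\big(|\theta_n|^2+n^{-1}\big)=o_P\big(|\theta_n-\xi_n|^2+n^{-1}\big).$$

As $A$ is positive definite, this forces $|\theta_n-\xi_n|^2=o_P(n^{-1})$. □

REMARK 2.3. The last paragraph also proves the general Theorem 2.1 of ACG. In their notation, take $M_n(\theta)=U_n(\theta)-U_n(0)$ and $W_n=mP_n\Delta$. Their conditions (i)–(iii), inserted in Hoeffding's decomposition, give (2.3) on their parameter set, because $|\theta|n^{-1/2}\le|\theta|^2+n^{-1}$.

**3. The empirical simplicial median.** Suppose that $P$ has a density $f$. For $\mathbf x=(x_1,\dots,x_k)$ let $\phi_k(\mathbf x,\theta)=\prod_{i=1}^kf(x_i+\theta)$, and let $\phi'_k$ and $\phi''_k$ be its gradient and Hessian in $\theta$. As in ACG, define

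$$\Delta(x)=\int I\big(0\in S(y,x)\big)\phi'_d(y,0)\,dy,\qquad A=-\int I\big(0\in S(\mathbf x)\big)\phi''_{d+1}(\mathbf x,0)\,d\mathbf x,\tag{3.1}$$

where $y$ ranges over $(\mathbb R^d)^d$ and $\mathbf x$ over $(\mathbb R^d)^{d+1}$. We keep their labels for the hypotheses.

(P1) The law of $X_1/|X_1|$ is symmetric, and $f(0)>0$.

(P2) The density $f$ is of class $C^2$, and there are $\delta_0>0$ and a Lebesgue integrable $w$ such that $|\partial_if(x)|\le w(x)$ and $|\partial_i\partial_jf(x+\theta)|\le w(x)$ for all $x$, $i$, $j$ and $|\theta|\le\delta_0$.

(P4) The matrix $A$ is nonsingular.

Their condition (P3), a uniform bound on the angular densities about points near zero, is not needed. Remark 3.2 shows that (P4) follows from (P1) and (P2).

THEOREM 3.1. *Assume* (P1), (P2) *and* (P4), *and let $\theta_n$ be any sequence of empirical simplicial medians, defined by open simplices. Then*

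$$\theta_n=(d+1)A^{-1}\nu_n\Delta+o_P(n^{-1/2}),\tag{3.2}$$

*and consequently*

$$n^{1/2}\theta_n\to_dN\big(0,(d+1)^2A^{-1}(\operatorname{Cov}_P\Delta)A^{-1}\big).$$

PROOF. By (P2) and the mean value theorem, for $|\theta|\le\delta_0$ the values at $x+\theta$ of $f$ and of its first and second derivatives are bounded by $K(f+w)(x)$. So $\phi_k$, $\phi_k'$ and $\phi''_k$ are dominated, for $|\theta|\le\delta_0$, by an integrable function $H_k(\mathbf x)$. In particular $\Delta$ is bounded, and the limit law follows from (3.2) by the central limit theorem.

The function $D_n$ is lower semicontinuous and takes finitely many values, so its set of maximizers is open. Replacing $\theta_n$ by the first maximizer within $1/n$ of it in an enumeration of $T$, we may assume $\theta_n\in T$. Since $T$ is countable, an identity that holds almost surely for each fixed $\theta$ holds almost surely on all of $T$. We verify the hypotheses of Theorem 2.2 for $M_n(\theta)=D_n(\theta)-D_n(0)$.

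*Step 1: Crossing facets.* Almost every $y=(y_1,\dots,y_d)$ is a basis of $\mathbb R^d$, and we consider only such $y$. Write the hyperplane through $y_1,\dots,y_d$ as $\{x:u(y)\cdot x=\rho(y)\}$, with $|u(y)|=1$ and $\rho(y)>0$. Put

$$\sigma(y,x)=\operatorname{sign}\big(u(y)\cdot x-\rho(y)\big),\qquad B_\theta=\{y:\operatorname{conv}(y)\text{ meets the segment }[0,\theta]\},$$

and $h_\theta(y,x)=1_{B_\theta}(y)\sigma(y,x)$. For fixed $\theta$ and almost every $\mathbf x=(x_1,\dots,x_{d+1})$,

$$I\big(\theta\in S(\mathbf x)\big)-I\big(0\in S(\mathbf x)\big)=\sum_{i=1}^{d+1}h_\theta(\mathbf x^{(i)},x_i),\tag{3.3}$$

where $\mathbf x^{(i)}$ is $\mathbf x$ with $x_i$ deleted.

Indeed, both sides vanish if $\theta=0$, so let $\theta\ne0$. For almost every $\mathbf x$ the simplex is nondegenerate and neither $0$ nor $\theta$ lies on the hyperplane of a facet. Moreover, $\theta$ and any $d-1$ vertices are linearly independent, so the segment meets no face of dimension less than $d-1$. A point moving from $0$ to $\theta$ therefore passes into or out of $S(\mathbf x)$ exactly when it crosses a facet. On crossing the facet $\mathbf x^{(i)}$, it enters if $x_i$ is on the far side of the hyperplane from $0$, and it leaves otherwise. This is (3.3).

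We have $y\in B_\theta$ if and only if $\theta=\sum\lambda_iy_i$ with all $\lambda_i\ge0$ and $\sum\lambda_i\ge1$. By Cramer's rule, $B_\theta$ is thus defined by $d+2$ polynomial inequalities in $y$ of degree at most $2d$. So the sets $B_\theta$ form a VC class. For $|\theta|\le\delta$ they lie in $F_\delta=\{y:\rho(y)\le\delta\}$, and $Q(F_\delta)\downarrow0$ as $\delta\downarrow0$.

By (P1), hyperplanes through zero bisect $P$. Hence $b(y)=P\sigma(y,\cdot)$ satisfies

$$b=-2P\{x:0<u\cdot x<\rho\}\le0,\qquad|b|=\Big|\int\operatorname{sign}(u\cdot x)\big[f(x+\rho u)-f(x)\big]dx\Big|\le\rho\int|\nabla f|.\tag{3.4}$$

Let $g_\theta(x)=Q\{y:\theta\in S(y,x)\}$. Integrating (3.3) in all variables but one gives $\hat h_\theta=g_\theta-g_0$ almost everywhere, and averaging (3.3) over the sample gives $M_n(\theta)=(d+1)U_nh_\theta$. Lemma 2.1, with $F=F_\delta$ and $\beta=K\delta$, now yields

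$$M_n(\theta)=D(\theta)-D(0)+(d+1)\nu_n(g_\theta-g_0)+Z_n(\theta),\tag{3.5}$$

where

$$E\sup_{|\theta|\le\delta}|Z_n(\theta)|\le KQ(F_\delta)^{1/2}\big(\delta n^{-1/2}+n^{-1}\big).\tag{3.6}$$

With $F$ the whole space and $\beta=1$, the lemma also gives $E\sup_\theta|Z_n(\theta)|\le Kn^{-1/2}$.

*Step 2: The population depth and consistency.* Taking expectations in (3.3), we find

$$D(\theta)-D(0)=(d+1)\int_{B_\theta}b\,dQ.\tag{3.7}$$

Since $b\le0$ and $B_{t\theta}$ increases with $t\ge0$, the depth is nonincreasing along rays from zero. Also, $D(\theta)=\int I(0\in S(\mathbf x))\phi_{d+1}(\mathbf x,\theta)\,d\mathbf x$ is $C^2$ near zero by dominated convergence, with Hessian $-A$ at zero. As zero is a maximum point,

$$D(\theta)-D(0)=-\tfrac12\theta\cdot A\theta+o(|\theta|^2),\tag{3.8}$$

with $A$ nonnegative definite. By (P4), $A$ is positive definite. Together with monotonicity along rays, this gives $\sup_{|\theta|\ge\delta}D(\theta)<D(0)$ for every $\delta>0$.

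For a basis $y$, the set

$$C(y)=\{x:0\in S(y,x)\}=\Big\{-\sum\lambda_iy_i:\ \lambda_1,\dots,\lambda_d>0\Big\}$$

is an intersection of $d$ open half-spaces. The same is true of $\{x:\theta\in S(y,x)\}$, for almost every $y$ and all $\theta\in T$. Applying (1.3) for each such $y$ and integrating with respect to $Q$, we get $E\sup_\theta|\nu_ng_\theta|\le Kn^{-1/2}$. By (3.5), therefore, $M_n\to D-D(0)$ in probability, uniformly on $T$. Since $M_n(\theta_n)\ge0$, it follows that $\theta_n\to0$ in probability.

*Step 3: The linear term.* Fix $x\ne0$. For almost every $y$, exactly one of the $2^d$ cones $C(\pm y_1,\dots,\pm y_d)$ contains $x$. The cones depend only on the directions of the $y_i$, so by (P1) these $2^d$ events are equally likely. Thus $g_0(x)=2^{-d}$ for every $x\ne0$; this is the argument of Wendel (1962). For $x\notin\{0,\theta\}$, a translation of $y$ then gives

$$g_\theta(x)-g_0(x)=g_\theta(x)-g_0(x-\theta)=\int1_{\theta+C(y)}(x)\big[\phi_d(y,\theta)-\phi_d(y,0)\big]dy.\tag{3.9}$$

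Almost surely no observation lies in $T$. Since $\Delta(x)=\int1_{C(y)}(x)\phi'_d(y,0)\,dy$, the difference $L_n(\theta):=\nu_n(g_\theta-g_0)-\theta\cdot\nu_n\Delta$ therefore equals

$$\int\nu_n\big(1_{\theta+C(y)}-1_{C(y)}\big)\big[\phi_d(y,\theta)-\phi_d(y,0)\big]dy+\int\nu_n\big(1_{C(y)}\big)\big[\phi_d(y,\theta)-\phi_d(y,0)-\theta\cdot\phi'_d(y,0)\big]dy.$$

Let $|\theta|\le\delta\le\delta_0$. The two expressions in square brackets are bounded by $K\delta H_d(y)$ and $K\delta^2H_d(y)$, respectively. The function $1_{\theta+C(y)}-1_{C(y)}$ vanishes outside the set $G_\delta(y)$ of points within distance $\delta$ of the boundary of $C(y)$. For each $y$, apply (1.3) to the translates of $C(y)$, with $\psi=1_{G_\delta(y)}$. Using also $E|\nu_n1_{C(y)}|\le n^{-1/2}$, we obtain

$$E\sup_{|\theta|\le\delta}|L_n(\theta)|\le K\delta n^{-1/2}\int\big[P(G_\delta(y))^{1/2}+\delta\big]H_d(y)\,dy.\tag{3.10}$$

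The boundary of $C(y)$ is $P$-null, so the last integral decreases to zero as $\delta\downarrow0$, by dominated convergence.

By (3.5) and (3.8), $M_n$ has the form required in Theorem 2.2, with $W_n=(d+1)\nu_n\Delta$ and $R_n=Z_n+(d+1)L_n$. Condition (2.2) follows from (3.6) and (3.10), and $\theta_n\to0$ in probability by Step 2. Theorem 2.2 gives (3.2). □

REMARK 3.2 (Nonsingularity is automatic). Conditions (P1) and (P2) imply (P4), so Theorem 3.1 holds under these two conditions alone. To see this, note that (3.4), (3.7) and (3.8) were obtained without (P4). Choose $r>0$ such that $f$ is bounded away from zero on $\{|x|\le2r\}$. By (3.4), there is $\kappa>0$ such that $-b(y)\ge\kappa\rho(y)$ whenever $\rho(y)\le r$.

Fix a unit vector $v$ and write $y_i=z_i+s_iv$, with $z_i\perp v$. Consider those $y$ for which $z_1,\dots,z_d$ are affinely independent and $0=\sum\lambda_iz_i$, with $\lambda_i>0$ and $\sum\lambda_i=1$. Then $\operatorname{conv}(y)$ meets the line $\mathbb Rv$ at $sv$, where $s=\sum\lambda_is_i$. Take as coordinates $s$ and

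$$a=(z_1,\dots,z_d,\ s_2-s_1,\dots,s_d-s_1).$$

(If $d=1$, only $s$ is present.) This change of variables preserves Lebesgue measure, and $a$ determines the vectors $y_i-sv$. Restrict $a$ to a nonempty open set on which $|y_i-sv|<r$ for all $i$ and $|u(y)\cdot v|>1/2$. For $0<s\le t\le r$ we then have $y\in B_{tv}$, $s/2\le\rho(y)\le r$ and $|y_i|\le2r$. So (3.7) gives

$$D(0)-D(tv)\ge\kappa'\int_0^ts\,ds=\tfrac12\kappa't^2$$

for some $\kappa'>0$. By (3.8), $v\cdot Av\ge\kappa'>0$.

## REFERENCES

ARCONES, M. A., CHEN, Z. and GINÉ, E. (1994). Estimators related to $U$-processes with applications to multivariate medians: asymptotic normality. *Ann. Statist.* **22** 1460–1477.

ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for $U$-processes. *Ann. Probab.* **21** 1494–1542.

BOUZEBDA, S. and SOUKARIEH, I. (2024). Limit theorems for a class of processes generalizing the $U$-empirical process. *Stochastics* **96** 799–845.

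DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

DUDLEY, R. M. (1984). A course on empirical processes. *Lecture Notes in Math.* **1097** 1–142. Springer, New York.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

POLLARD, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1** 295–314.

SHERMAN, R. P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. *Ann. Statist.* **22** 439–459.

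VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WAGNER, U. and WELZL, E. (2001). A continuous analogue of the Upper Bound Theorem. *Discrete Comput. Geom.* **26** 205–219.

WELZL, E. (2001). Entering and leaving $j$-facets. *Discrete Comput. Geom.* **25** 351–364.

WENDEL, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11** 109–111.
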